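# A Short Convergence Proof for Problem-Parameter-Free Federated Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

PFedPG-VR and PFedPG-HA are federated policy gradient methods whose stepsizes depend only on the numbers of agents $N$, local steps $K$ and rounds $T$. The paper that introduced them derives the rate $\mathcal O\big((NKT)^{-1/3}+(NK)^{1/3}T^{-2/3}\big)$ through two separate analyses. This note proves the rate for both methods with one calculus lemma and one error identity. The proof gives explicit constants and needs no assumption on the variance of importance weights.

The source's printed theorems differ from what its appendix analyzes in the local stepsize and in the server's momentum update. The result proved here is the one its appendix addresses. Counterexamples show that either printed variant makes the claim false.

## 1 Introduction

In federated reinforcement learning, agents in different environments train a common policy without pooling their trajectories. Convergence guarantees usually require stepsizes computed from smoothness and noise constants that the agents do not know. The paper *Towards Federated Reinforcement Learning Free of Problem-Parameter-Based Tuning*, cited below as [S], avoids this by combining normalized steps, recursive momentum and control variates.

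The analysis in [S] is long. It uses six lemmas of its own and three imported estimates. It bounds the disagreement between local directions and the server momentum, and for the Hessian-aided method it also bounds correlations between rounds. This suggests a question:

*Can one short argument give both guarantees, with no loss in rate or generality?*

### 1.1 Main Contributions

- **One proof for both methods.** Theorem 4.3 gives the bounds of Theorems 4.4 and 4.5 of [S]. Its proof, in Appendices B–D, rests on a single identity for the error of a local direction. Averaging the identity controls the momentum, and taking its norm controls the ascent.
- **Fewer hypotheses.** The importance-weight assumption of [S] is dropped, together with the constant $C_w$ that it introduces.
- **A necessary correction.** Proposition 4.6 shows that the two discrepancies in [S] cannot be resolved in favor of the printed statement. The convergence proof does not use this proposition.

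## 2 Problem Setup

**Objective.** Agent $i\in[N]$ has its own Markov decision process, with horizon $H$, discount $\gamma\in(0,1)$ and rewards $\mathcal R^{(i)}\in[0,R_{\max}]$. The agents share the state and action spaces and a policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$. Their environments are otherwise unrelated. Let $p^{(i)}(\tau\mid\theta)$ be the trajectory density and $J_i(\theta)$ the expected discounted return. The goal is to maximize $J=\frac1N\sum_iJ_i$. Put $\Delta=\sup_\theta J(\theta)-J(\theta_0)$.

**Policy Gradient.** The standard estimator

$$g_i(\tau\mid\theta)=\sum_{j=0}^{H-1}\Big(\sum_{h=j}^{H-1}\gamma^h\mathcal R^{(i)}(s_h,a_h)\Big)\nabla\log\pi_\theta(a_j\mid s_j)$$

has mean $\nabla J_i(\theta)$ when $\tau\sim p^{(i)}(\cdot\mid\theta)$ (Williams, 1992; Baxter & Bartlett, 2001).

**Importance Sampling.** Let $w(\tau\mid x,z)=\prod_{h<H}\pi_x(a_h\mid s_h)/\pi_z(a_h\mid s_h)$, the ratio of the trajectory densities at $x$ and $z$. Then $w(\tau\mid x,z)g_i(\tau\mid x)$ has mean $\nabla J_i(x)$ when $\tau\sim p^{(i)}(\cdot\mid z)$.

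**Hessian Estimator.** Define

$$B_i(\tau\mid\theta)=g_i(\tau\mid\theta)\,\nabla\log p^{(i)}(\tau\mid\theta)^\top+\nabla g_i(\tau\mid\theta).$$

## 3 Algorithm Development

### 3.1 A Common Form of PFedPG-VR and PFedPG-HA

At local step $k\in\{0,\dots,K-1\}$ of round $t$, agent $i$ holds its local model $x=\theta_t^{(i,k)}$ and the previous global model $y=\theta_{t-1}$. It draws a fresh trajectory $\tau\sim p^{(i)}(\cdot\mid z)$. From it, the agent forms a gradient estimate $Y=Y_t^{(i,k)}$ and a difference estimate $D=D_t^{(i,k)}$:

| | Sampling point $z$ | $Y$ | $D$ |
|---|---|---|---|
| VR | $x$ | $g_i(\tau\mid x)$ | $g_i(\tau\mid x)-w(\tau\mid y,x)g_i(\tau\mid y)$ |
| HA | $\alpha y+(1-\alpha)x$, with $\alpha\sim\mathrm{Unif}[0,1]$ | $w(\tau\mid x,z)g_i(\tau\mid x)$ | $B_i(\tau\mid z)(x-y)$ |

Write $\operatorname{avg}$ for the uniform average over the indicated indices. Write $\hat v=v/\|v\|$, with $\hat 0=0$. Each round starts from $\theta_t^{(i,0)}=\theta_t$, and the local updates are

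$$u_t^{(i,k)}=\beta\big(Y_t^{(i,k)}-c_{t-1}^{(i)}+c_{t-1}\big)+(1-\beta)\big(u_{t-1}+D_t^{(i,k)}\big),\qquad \theta_t^{(i,k+1)}=\theta_t^{(i,k)}+\eta\,\hat u_t^{(i,k)}.\tag{1}$$

The control variates are $c_t^{(i)}=\operatorname{avg}_kY_t^{(i,k)}$ and $c_t=\operatorname{avg}_ic_t^{(i)}$. The server sets

$$\theta_{t+1}=\theta_t+\lambda\operatorname{avg}_{i,k}\hat u_t^{(i,k)},\qquad u_t=\operatorname{avg}_{i,k}u_t^{(i,k)}.\tag{2}$$

Initialization counts as round $-1$. Each agent draws $K$ independent trajectories at $z=\theta_{-1}=\theta_0$ and takes $Y_{-1}^{(i,k)}=g_i(\tau\mid\theta_0)$. The server sets $u_{-1}=c_{-1}$.

### 3.2 Discrepancies in the Source

**Local stepsize.** The theorem statements in [S] print $\eta=1/\sqrt{KT}$. Their proofs, in Sections D.3 and E.3, use $\eta=1/(KT)$.

**Server momentum.** The pseudocode in [S] prints

$$u_t=\beta c_t+(1-\beta)u_{t-1},\tag{3}$$

which omits the difference estimates. The proofs use the average in (2); see Eq. (17), the start of Section D.2, and Eq. (52) there. Computing this average costs each agent one more uploaded vector per round.

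This note follows the proofs of [S] on both points. There are also two small matters in its Algorithm 2. The $u_t$ in the local update is read as $u_{t-1}$, as in its Section E.2. Its initialization, which is circular for $K\ge2$, is replaced by that of its Algorithm 1.

## 4 Theoretical Analysis

Only the first two of the three assumptions in [S] are needed.

**Assumption 4.1.** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a\mid s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le M$.

**Assumption 4.2.** For all $i$ and $\theta$, we have $\mathbb E_{\tau\sim p^{(i)}(\cdot\mid\theta)}\|g_i(\tau\mid\theta)-\nabla J_i(\theta)\|^2\le\sigma^2$.

The constants are those of [S]:

$$C_g=\frac{HGR_{\max}}{1-\gamma},\qquad L_g=\frac{HMR_{\max}}{1-\gamma},\qquad L=\frac{HR_{\max}(M+HG^2)}{1-\gamma}=HG\,C_g+L_g.$$

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and put $A=\sigma+6L$. For any $N,K,T\ge1$, choose*

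$$0<\eta\le\frac1{KT},\qquad\lambda=\frac{(NK)^{1/3}}{T^{2/3}},\qquad\beta=\min\{1,\lambda\}.$$

*Then the iterates (1)–(2) of either method satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|\le\frac{\Delta+4A}{(NKT)^{1/3}}+\frac{7A\,(NK)^{1/3}}{T^{2/3}}.$$

*Remark 4.4.* Theorems 4.4 and 4.5 of [S] state this bound, up to absolute factors, with $A$ replaced by $\hat L=L+L_g+C_wC_g+\sigma$ and $\bar L=L+\sqrt{L_g+C_wC_g}+\sigma$, respectively. Since $A\le6\min\{\hat L,\bar L\}$, both bounds follow. The cap on $\beta$ matters only when $NK>T^2$, where the choice $\beta=\lambda$ leaves the range $(0,1]$ that [S] requires.

*Remark 4.5.* For $NK\le\sqrt T$ the bound is $\mathcal O((NKT)^{-1/3})$, a linear speedup in $N$ and $K$. Taking $NK\asymp\sqrt T$ gives accuracy $\epsilon$ with $\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(\epsilon^{-3})$ trajectories in total.

**Proposition 4.6.** *Let $N=1$ and $\lambda=\beta=K^{1/3}T^{-2/3}$. Consider either method in one of these settings:*

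*(a) $K=1$, any $\eta>0$, and the printed momentum update (3);*

*(b) $K=2$, the printed stepsize $\eta=1/\sqrt{KT}$, and the update (2).*

*There is an absolute constant $c>0$ such that, for infinitely many $T$, some instance has*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|\ge c\,T^{-1/4}.$$

*The instances satisfy all three assumptions of [S], with constants independent of $T$.*

In these settings the printed bound would be $\mathcal O(T^{-1/3})$. Part (a) therefore refutes the statement exactly as printed. Parts (a) and (b) together show that neither correction suffices alone.

## 5 Comparison with Prior Works

I know of no proof of these guarantees other than the one in [S]. Table 1 compares the two arguments.

**Table 1: Ingredients of the two analyses.**

| | [S] | This note |
|---|---|---|
| Convergence arguments | one per method | one |
| Auxiliary lemmas | 6 | 1 |
| Imported estimates | 3 | 0 |
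| Bound on $\lVert u_t^{(i,k)}-u_t\rVert$ | needed | not needed |
| Correlations between rounds | estimated for HA | zero |
| Importance-weight assumption | needed | not needed |

**Differentiating the Weighted Estimator.** The derivative of the product $wg_i$ is $wB_i$, and $\|B_i\|\le L$. This fact gives the smoothness of $J_i$ and the bounds on both difference estimates. The weights can exceed $2$ only when $\lambda$ is so large that the theorem is trivial.

**Comparing Each Direction with the Gradient.** The ascent inequality is applied to each local direction before averaging. The normalized server momentum never appears, so the two dissimilarity lemmas of [S] are unnecessary.

**Centering at the Local Model.** Each sample is centered at its mean given all earlier samples, including those of the same round. All the noise then forms one martingale, and local drift contributes a bias of at most $L/T$ per round.

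## 6 Conclusions

Both guarantees follow from a derivative bound, one martingale estimate and the ascent inequality for normalized steps. Heterogeneity cancels in a single identity, and importance weights need no separate hypothesis. The statement in [S] should be read with $\eta=1/(KT)$ and the averaged server momentum.

## A Additional Discussion on Related Works

**Federated Methods.** The closest precursor of [S] is Yan et al. (2025), which combines normalization, momentum and control variates in supervised learning. There the sampling distribution does not depend on the model. Control variates come from Karimireddy et al. (2020). Momentum anchored at the previous global model is analyzed with tuned stepsizes by Cheng et al. (2024), and for policy gradients by Wang et al. (2024). Pan et al. (2026) give a parameter-free clipped method with $\mathcal O(\epsilon^{-4})$ sample complexity.

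**Normalized and Variance-Reduced Methods.** The basic tools used below are known.

- The recursive estimator is STORM (Cutkosky & Orabona, 2019).
- Pairing an inequality like (5) with an unrolled momentum error follows Cutkosky & Mehta (2020). Fatkhullin et al. (2023) use this plan for single-agent Hessian-aided policy gradient.
- The estimator $B_i$ is from Shen et al. (2019). Bounds like those on $g_i$ and $B_i$ appear there and in Xu et al. (2019).
- That short steps keep importance weights bounded was observed by Zhang et al. (2021) for truncated steps, and by Barakat et al. (2023, Lemma 4.3) for normalized steps. Paczolay et al. (2026) remove the weight assumption by defensive sampling instead.

What this note adds is the reduction of both federated methods to this single-agent pattern, and the counterexamples.

## B Notation

Let $n=NK$ and $\nu=(nT)^{-1/3}$, so that

$$\frac1{\lambda T}=\sqrt{\frac\lambda n}=\nu\le1.\tag{4}$$

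For a random vector $X$, write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. This is a norm, and it dominates $\mathbb E\|X\|$. The momentum error is $\mathcal E_t=u_t-\nabla J(\theta_t)$.

## C Useful Lemmas and Inequalities

For any vectors $a$ and $v$,

$$\langle a,\hat v\rangle=\|v\|+\langle a-v,\hat v\rangle\ge\|a\|-2\|a-v\|.\tag{5}$$

**Lemma C.1.** *Under Assumption 4.1, each $\nabla J_i$ is $L$-Lipschitz and has norm at most $C_g$. For fixed $x,y$, the estimates of either method satisfy*

$$\mathbb EY=\nabla J_i(x),\qquad\mathbb ED=\nabla J_i(x)-\nabla J_i(y),$$

$$\max\big\{\|D\|,\ \|Y-g_i(\tau\mid z)\|\big\}\le e^{HG\|x-y\|}L\|x-y\|.$$

*Proof.* Suppress $i$ and $\tau$. Summing over the horizon gives $\|g\|\le C_g$, $\|\nabla g\|\le L_g$ and $\|\nabla\log p\|\le HG$. Hence $\|\nabla J_i\|\le C_g$, $\|B\|\le L$, and $w(x,z)\le e^{HG\|x-z\|}$.

By the product rule, the Jacobian of $x\mapsto w(x,z)g(x)$ is $w(x,z)B(x)$. So for arbitrary $x,y,z$, with $x_\alpha=\alpha y+(1-\alpha)x$,

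$$w(x,z)g(x)-w(y,z)g(y)=\int_0^1w(x_\alpha,z)B(x_\alpha)(x-y)\,d\alpha.\tag{6}$$

Taking expectations under $p(\cdot\mid z)$ gives

$$\nabla J_i(x)-\nabla J_i(y)=\int_0^1\mathbb E_{\tau\sim p(\cdot\mid x_\alpha)}\big[B(x_\alpha)(x-y)\big]\,d\alpha.$$

This proves the Lipschitz bound and the formula for $\mathbb ED$ in HA. The other means follow from the change of measure in Section 2.

For VR, $Y-g(z)=0$, and $D$ is the left side of (6) with $z=x$. For HA, $\|D\|\le L\|x-y\|$, and $Y-g(z)$ is the left side of (6) with $y$ replaced by $z$. In both uses of (6), every point lies on the original segment $[x,y]$. The integrand therefore has norm at most $e^{HG\|x-y\|}L\|x-y\|$. ∎

## D Convergence Analysis for Both Methods

*Proof of Theorem 4.3.* If $HG\lambda>1/3$, then $\|\nabla J\|\le C_g\le3HG\,C_g\lambda\le3L\lambda$ everywhere, and the theorem holds. So assume $HG\lambda\le1/3$.

**Step 1: the error of a local direction.** Define

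$$Z_t^{(i,k)}=\beta\big(Y_t^{(i,k)}-\nabla J_i(\theta_{t-1})\big)+(1-\beta)D_t^{(i,k)},\qquad q_t^{(i)}=\beta\big(c_{t-1}^{(i)}-\nabla J_i(\theta_{t-1})\big).$$

Then (1) reads

$$u_t^{(i,k)}-\nabla J(\theta_{t-1})=(1-\beta)\mathcal E_{t-1}+Z_t^{(i,k)}-q_t^{(i)}+\operatorname{avg}_jq_t^{(j)}.\tag{7}$$

Normalization gives $\|\theta_t-\theta_{t-1}\|\le\lambda$ and $\|\theta_t^{(i,k)}-\theta_t\|\le\eta K\le1/T\le\lambda$. Thus $\|x-y\|\le2\lambda$ at every local step, and the bound in Lemma C.1 is at most $2e^{2/3}L\lambda\le4L\lambda$.

Every sampling point $z$ of round $t-1$ or $t$ lies within $2\lambda$ of $\theta_{t-1}$. Passing through $g_i(\tau\mid z)$ and $\nabla J_i(z)$, each estimate $Y$ of agent $i$ in those rounds satisfies

$$\|Y-\nabla J_i(\theta_{t-1})\|_{\rm rms}\le4L\lambda+\sigma+2L\lambda.$$

The same bound holds for $c_{t-1}^{(i)}$, which is an average of such estimates. Since $\beta\le\min\{1,\lambda\}$,

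$$\|Z_t^{(i,k)}\|_{\rm rms},\ \|q_t^{(i)}\|_{\rm rms}\le\beta\sigma+6L\lambda\le A\lambda.\tag{8}$$

**Step 2: average the identity.** Order the samples lexicographically by $(t,k,i)$. By Lemma C.1, the mean of $Z_t^{(i,k)}$ given all earlier samples is $\nabla J_i(\theta_t^{(i,k)})-\nabla J_i(\theta_{t-1})$. Let $\xi_t^{(i,k)}$ be $Z_t^{(i,k)}$ minus this mean. These martingale differences are pairwise orthogonal, and $\|\xi_t^{(i,k)}\|_{\rm rms}\le A\lambda$ by (8).

Averaging (7) over $i,k$ cancels the $q$ terms and leaves

$$\mathcal E_t=(1-\beta)\mathcal E_{t-1}+b_t+\operatorname{avg}_{i,k}\xi_t^{(i,k)},\qquad b_t=\operatorname{avg}_{i,k}\big[\nabla J_i(\theta_t^{(i,k)})-\nabla J_i(\theta_t)\big].\tag{9}$$

Here $\|b_t\|\le L/T$ and $\|\mathcal E_{-1}\|_{\rm rms}\le\sigma$. Unroll (9), using the triangle inequality for the biases and orthogonality for the noise. Since $\sum_{j\ge0}(1-\beta)^{2j}\le\sum_{j\ge0}(1-\beta)^j=1/\beta$,

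$$\|\mathcal E_{t-1}\|_{\rm rms}\le(1-\beta)^t\sigma+\frac L{\beta T}+\frac{A\lambda}{\sqrt{n\beta}}.$$

If $\beta=\lambda$, averaging over $t$ and using (4) gives

$$\frac{1-\beta}T\sum_{t=0}^{T-1}\|\mathcal E_{t-1}\|_{\rm rms}\le(\sigma+L+A)\nu\le2A\nu.\tag{10}$$

Otherwise $\beta=1$, and (10) is trivial.

**Step 3: take the norm of the identity.** By (7), (8) and $\|\nabla J(\theta_t)-\nabla J(\theta_{t-1})\|\le L\lambda$,

$$\mathbb E\|u_t^{(i,k)}-\nabla J(\theta_t)\|\le(1-\beta)\|\mathcal E_{t-1}\|_{\rm rms}+(3A+L)\lambda.\tag{11}$$

Smoothness, together with (5) applied to each direction in (2), gives

$$J(\theta_{t+1})-J(\theta_t)\ge\lambda\|\nabla J(\theta_t)\|-2\lambda\operatorname{avg}_{i,k}\|u_t^{(i,k)}-\nabla J(\theta_t)\|-\frac{L\lambda^2}2.$$

Take expectations, sum over $t$, divide by $\lambda T=1/\nu$, and insert (10) and (11):

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|\le\Delta\nu+4A\nu+\Big(6A+\frac52L\Big)\lambda\le(\Delta+4A)\nu+7A\lambda.\qquad∎$$

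## E Proof of Proposition 4.6

Throughout, $T$ is large, $\delta=T^{-1/4}$, and all implied constants are absolute.

**The instances.** Take one state, $H=1$, $\gamma=1/2$, a scalar parameter with $\theta_0=0$, and two actions with rewards $1$ and $0$. The rewarded action has probability $f(\theta)$, so $J=f$.

Both choices of $f$ below satisfy $1/4\le f\le3/4$ and $|f'|,|f''|=\mathcal O(1)$. Hence $G,M,\sigma,\Delta=\mathcal O(1)$. All importance weights are at most $3$, so their variance is uniformly bounded, which is the third assumption of [S].

Since $N=1$, the control variates cancel in (1). For both methods, $|Y|\le4|f'(x)|$, and Lemma C.1 gives $|D|=\mathcal O(|x-y|)$ for $|x-y|\le1$.

**A forced run.** Condition on all $K$ initial samples being rewarded. This event has probability at least $1/16$, and on it $u_{-1}=f'(0)/f(0)\ge f'(0)>0$.

Consider the run in which every $\hat u_t^{(1,k)}$ is replaced by $+1$. Its iterates $\theta_t^{(1,k)}=t\lambda+k\eta$ are deterministic, so its samples are independent. When driven by the same randomness, it coincides with the true run on the event that all its directions $u_t^{(1,k)}$ are positive. It therefore suffices to prove two facts about the forced run:

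1. $\frac1T\sum_{t<T}|f'(t\lambda)|\ge(1/2-o(1))\delta$.
2. All directions are positive with probability $1-o(1)$.

Summing a complex geometric series gives

$$\Big|\sum_{s=0}^tr^{t-s}\cos(s\phi)\Big|\le\frac2{\sin\phi}\qquad(0\le r\le1,\ 0<\phi<\pi).\tag{12}$$

Since $|\cos a|\ge(1+\cos2a)/2$, it follows that

$$\frac1T\sum_{t<T}|\cos(t\phi)|\ge\frac12-o(1)\qquad\text{if }\phi\to0\text{ and }T\phi\to\infty.\tag{13}$$

### E.1 The Printed Momentum Update

Here $\nu=T^{-1/3}$ and $\lambda=\beta=\nu^2$. Let

$$f(\theta)=\tfrac12+\tfrac18\sin(\nu\theta)+\delta^2\sin(\theta/\delta),\qquad f'(\theta)=\tfrac\nu8\cos(\nu\theta)+\delta\cos(\theta/\delta).$$

Fact 1 follows from (13) with $\phi=\lambda/\delta$, because $\nu=o(\delta)$.

For Fact 2, unrolling (3) gives

$$u_t=(1-\beta)^{t+1}u_{-1}+\beta\sum_{s=0}^t(1-\beta)^{t-s}Y_s^{(1,0)}.$$

We have $u_{-1}\ge\nu/8$. Also $\cos(\nu s\lambda)\ge1/2$ for $s<T$, because $\nu\lambda T=1$. By (12),

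$$\mathbb Eu_t\ge\frac\nu{16}-\frac{2\beta\delta}{\sin(\lambda/\delta)}\ge\frac\nu{16}-\pi\delta^2=\Big(\frac1{16}-o(1)\Big)\nu.$$

The squared ranges of the independent summands add up to $\mathcal O(\beta\delta^2)=\mathcal O(\nu^2\delta^2)$. Hoeffding's inequality gives $\mathbb P(u_t\le\nu/32)\le\exp(-\Omega(\sqrt T))$.

By a union bound, $u_t>\nu/32$ for all $t<T$ with probability $1-o(1)$. On that event, $u_t^{(1,0)}=u_t+(1-\beta)D_t^{(1,0)}=u_t+\mathcal O(\nu^2)>0$. ∎

### E.2 The Printed Stepsize

Here $\eta=(2T)^{-1/2}$ and $\lambda=\beta=2^{1/3}T^{-2/3}$. The ratio $\eta/\lambda=(T/32)^{1/6}$ tends to infinity with increments tending to zero. Hence $\sin(2\pi\eta/\lambda)\ge1/2$ for infinitely many $T$. For these $T$, let

$$f(\theta)=\tfrac12+\delta\sin\theta-\lambda^2\cos(2\pi\theta/\lambda).$$

Then $f'(t\lambda)=\delta\cos(t\lambda)$, and (13) gives Fact 1.

Recursion (9) uses only (1), the momentum average and unbiasedness, so it holds for the forced run. Since $\delta\eta=o(\lambda)$, its bias satisfies

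$$b_t=\tfrac12\big(f'(t\lambda+\eta)-f'(t\lambda)\big)\ge\tfrac12(\pi\lambda-\delta\eta)\ge\beta.$$

Put $r_t=1-(1-\beta)^{t+1}$. Because $\mathcal E_{-1}\ge0$,

$$\mathbb Eu_t\ge\delta\cos(t\lambda)+r_t\ge\tfrac12(\delta+r_t).$$

For the last inequality, use $\cos(t\lambda)\ge1/2$ when $t\lambda\le1$, and $r_t\ge1-1/e\ge3\delta$ otherwise.

Each sample contributes $\beta Y+(1-\beta)D=\mathcal O(\eta)$. So the squared ranges of the independent summands of $u_t$ add up to $\mathcal O\big(\eta^2\sum_{s\le t}(1-\beta)^{s}\big)=\mathcal O(\eta^2r_t/\beta)$. Hoeffding's inequality and $(\delta+r_t)^2\ge4\delta r_t$ give

$$\mathbb P\big(u_t\le\tfrac14(\delta+r_t)\big)\le\exp\big(-\Omega(\delta\beta/\eta^2)\big)=\exp\big(-\Omega(T^{1/12})\big).$$

By a union bound, $u_t\ge\delta/4$ for all $-1\le t<T$ with probability $1-o(1)$. On that event, $u_t^{(1,k)}=(1-\beta)u_{t-1}+\mathcal O(\eta)>0$, since $\eta=o(\delta)$. This proves Fact 2. ∎
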